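# The Price of a Common Randomizer in the Group Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the group shuffle model of Abouei and Canonne, each group of users has its own shuffler, but all users run the same randomizer. They asked whether giving each group its own randomizer can lead to more efficient protocols. We show that it can, although for i.i.d. inputs it saves at most a logarithmic factor at the model's two extremes, the shuffle and local models.

Our example is a learning problem with $D$ labels, with groups of polylogarithmic size, $\varepsilon=1$ and $\delta=D^{-\log_2 D}$. Fix an integer $\ell$, and require privacy whenever a $1/\ell$ fraction of a group is honest. With group-specific randomizers, $D$ groups and $\operatorname{polylog} D$ messages per user suffice. With a common randomizer, $\tilde\Theta(D^\ell)$ groups are necessary and sufficient, even with public randomness and unbounded communication. Even if all users are honest, a common randomizer needs $\tilde\Omega(D)$ messages per user when there are $\operatorname{poly}(D)$ groups. We also obtain tight bounds, up to polylogarithmic factors, for every intermediate number of randomizers. Finally, a general conversion for finite protocols on i.i.d. inputs shows that the exponent $\ell$ is the worst possible, up to a logarithmic loss in $\varepsilon$.

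## 1 Introduction

The shuffle model of differential privacy (DP) [13, 15] replaces the trusted curator by an anonymous channel. Each user turns their datum into messages, and the analyzer sees only the multiset of all messages. When users belong to organizations that cannot share a channel, each organization can run its own. This is the *group shuffle model* of Abouei and Canonne [1], in which $n$ users form $k$ groups. It is the shuffle model when $k=1$, and the local model when $k=n$.

All the protocols of [1] run identical copies of one shuffle protocol in the $k$ groups. For binary summation, they prove that this gives the optimal dependence on $k$. Their last open question is whether allowing a different randomizer in each group can improve efficiency.

The two extremes suggest that it cannot. For $k=1$ there is nothing to choose. For $k=n$ and i.i.d. inputs, each user can pick one of the randomizers at random and announce the choice, at the cost of a logarithmic factor in the number of users [2].

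We show that in between, the cost can be an arbitrarily large polynomial. The members of a group may all need to make the *same* choice, while different groups need to make *different* choices. Private coins do not directly provide the first, and coins shared by everyone do not provide the second.

We measure this cost on a problem in which each user holds a point of a finite field together with $D$ labels. The goal is to recover those labels that are low-degree polynomials of the point. The table gives the optimal costs with $\kappa$ distinct randomizers, up to factors polylogarithmic in $D$. It assumes $\varepsilon=1$, $\delta=D^{-\log_2 D}$, a constant integer $\ell$, and groups of size $\Theta(\log^{15}D)$ divisible by $\ell$.

| | $\kappa=1$ | $1\le\kappa\le D$ | $\kappa=D$ |
|---|---|---|---|
| Groups needed, if a $1/\ell$ fraction is honest and communication is unbounded | $D^\ell$ | $D^\ell/\kappa^{\ell-1}$ | $D$ |
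| Messages per user, if all are honest and there are $\operatorname{poly}(D)$ groups | $D$ | $D/\kappa$ | $1$ |

The second row answers the question under exactly the privacy definition of [1], with a gap between polylogarithmic and nearly linear communication. The first row shows that under robust privacy [3], additional communication cannot close the gap.

**Prior work.** The closest lower bounds concern a single shuffler. Those for robust protocols go through pan-privacy [3, 14, 19]. Those for protocols with few messages bound the information sent by one user [6, 12]. Canonne and Sun [11] study two shufflers with different privacy parameters. To our knowledge, no separation between common and group-specific randomizers was known. With no restriction on robustness or communication, a shuffler can simulate a curator [7].

Our problem combines the multi-label setting of [9] with the use of finite-field linear algebra, as in [16], to force several samples to be processed together. Other borrowed tools are credited where they appear.

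**Organization.** Section 2 sets up the model. Section 3 converts protocols with many randomizers into protocols with one. Section 4 gives the example and the matching bounds, and Section 5 lists what remains open. Complete proofs are in the appendices.

## 2 The model

There are $k$ groups of $m$ users, so $n=km$. All parties see a public random string $W$. A user in group $g$ with input $x$ sends a finite multiset $\mathcal R_g(x,W)$ of messages from a countable set. The analyzer receives, for each group, the multiset union of that group's messages.

A protocol *uses $\kappa$ randomizers* if, for every $w$, at most $\kappa$ of the randomized maps $\mathcal R_g(\cdot,w)$ are distinct. We apply the robustness notion of [3] to each group.

**Definition 1.** Let $\gamma\in(0,1]$, with $\gamma m$ an integer. A protocol is *$(\varepsilon,\delta,\gamma)$-private* if, for every $g$ and $w$, the union of the messages of $\gamma m$ users running $\mathcal R_g(\cdot,w)$ is $(\varepsilon,\delta)$-DP with respect to replacing one user's input.

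**Remark 1.** By post-processing, the guarantee extends to any larger set of honest users, and to the outputs of all groups together. The model of [1] is the case $\kappa=\gamma=1$. Privacy is always required for worst-case inputs. Only accuracy will refer to i.i.d. inputs.

It is convenient to design *additive* protocols. In these, each randomizer outputs a vector in $\mathbb Z_q^N$, and the analyzer receives the sum of each group's vectors. Privacy is as in Definition 1, with sums in place of unions.

A protocol with a finite message set and a bounded number of messages per user, which we call *finite*, can be viewed as additive: each user outputs the histogram of their messages modulo a large $q$. The converse follows from secure summation [18].

**Lemma 1.** *For every $\lambda\ge1$, an additive $(\varepsilon,\delta,\gamma)$-private protocol over $\mathbb Z_q^N$ yields an $(\varepsilon,\delta+(1+e^\varepsilon)2^{-\lambda},\gamma)$-private group shuffle protocol with the same groups, number of randomizers and output distribution. Each user sends $O(N(\lambda+\log(qmN)))$ messages.*

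## 3 Relation between common and group-specific randomizers

We first bound how much can be gained from different randomizers, for any problem with i.i.d. inputs.

**Theorem 2.** *Let $\mathcal P$ be an additive $(\varepsilon,\delta,\gamma)$-private protocol over $\mathbb Z_q^N$, with $k$ groups of size $m$ and any number of randomizers. Let $L\ge 1$ be an integer and $\zeta\in(0,1)$. There is an additive $(L\varepsilon,L\delta+2^{-L},\gamma)$-private protocol with one randomizer and*
$$K=\left\lceil 2(2k)^{1/\gamma}\ln(2k/\zeta)\right\rceil$$
*groups of size $m$ whose output, on i.i.d. inputs from any distribution, is within total variation distance $\zeta$ of that of $\mathcal P$. Its dimension is $k(N+\lceil\log_2(2kK/\zeta)\rceil)$.*

*Proof idea.* Each user runs all $k$ randomizers and jams each one with a small probability. We choose this probability so that any fixed set of $\gamma m$ users is very likely to jam all but $L$ of them. A given randomizer then survives the whole group with probability $(2k)^{-1/\gamma}$. □

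This conversion multiplies communication by about $k$, and raises the number of groups to the power $1/\gamma$. The next section shows that both costs are necessary, the second for integer $1/\gamma$.

## 4 The example of polynomial interpolation

From now on $d$ is sufficiently large, and $C$ denotes an absolute constant that may change from line to line. Set
$$D=2^d,\qquad r=2d,\qquad \delta_0=2^{-d^2},$$
and fix a prime $p$ with $2^{2d^2}\le p\le 2^{2d^2+1}$.

**Definition 2 (Interpolation).** Users hold i.i.d. samples $x=(u,v_1,\dots,v_D)\in\mathbb F_p^{D+1}$ from an unknown distribution $P$ under which $u$ is uniform. Label $j$ is *exact* if $v_j=f_j(u)$ almost surely, for some polynomial $f_j$ of degree less than $r$. A protocol *solves Interpolation* if it outputs $\hat f_1,\dots,\hat f_D$ with $\Pr[\hat f_j=f_j]\ge2/3$ for every such $P$ and every exact label $j$.

Nothing is promised or required about the other labels. We begin with the upper bound.

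**Theorem 3.** *Let $m\ge d^{15}$, let $\ell\le d$ divide $m$, and let $1\le\kappa\le D$. Interpolation is solved by a $(1,\delta_0,1/\ell)$-private protocol with $\kappa$ randomizers,*
$$k\le Cd\,4^\ell\cdot\frac{D^\ell}{\kappa^{\ell-1}}$$
*groups, and $(D/\kappa)\cdot\operatorname{poly}(d,\log m)$ messages per user. If $\kappa=D$, then $k=D$ groups suffice.*

*Proof idea.* One group handles one label, by revealing the linear span of a small random subsample. The span would violate privacy if the subsample had few distinct points, so we arrange that any repeated point erases it. Theorem 2 then reduces the number of randomizers. □

This is consistent with the exponential lower bounds for agnostic [14] and distribution-free [19] parity learning, since our labels of interest are noiseless and $u$ is uniform.

Our main results are the following two lower bounds. Both allow public randomness, arbitrarily long messages and an unbounded analyzer.

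**Theorem 4.** *Let $\ell\le d$ divide $m$. Every $(1,\delta_0,1/\ell)$-private protocol that solves Interpolation with $\kappa$ randomizers has*
$$k\ge\frac{1}{(Cm^9)^\ell}\cdot\frac{D^\ell}{\kappa^{\ell-1}}.$$
*The same holds with $\delta_0$ replaced by any $\delta\le D^{-\ell}$.*

**Theorem 5.** *Let $m\ge d$. Suppose a $(1,\delta_0,1)$-private protocol solves Interpolation with $k$ groups and $\kappa$ randomizers, and each user always sends at most $T$ messages. Then*
$$T\ge\frac{D}{C\kappa\,m^{10}\,k^{1/d}}.$$

*Proof idea.* Let label $j$ follow its polynomial with probability $t$ and be uniform otherwise. The law $H(t)$ of a group's output is a polynomial in $t$. Its low-order derivatives at $0$ are negligible, because a private view of a few samples says almost nothing about a random polynomial.

Since shuffling is a convolution, the $\ell$-th derivative of $H$ factors into $\ell$ first derivatives, each belonging to a separate block of users. A block reveals little about any one of its users, either because it is private by itself or because it sends few messages. That information is divided among $D$ labels, so for a typical label all $\ell$ factors are small. A randomizer can favor a few labels, but $\kappa$ randomizers cannot favor most of them unless $\kappa$ is close to $D$. □

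Together these theorems give the table of Section 1.

**Corollary 6.** *Fix an integer $\ell\ge1$ and a constant $c>1$. Let $m$ be a multiple of $\ell$ with $d^{15}\le m\le d^{O(1)}$, and consider protocols that solve Interpolation with $\kappa\le D$ randomizers.*

1. *Among $(1,\delta_0,1/\ell)$-private protocols, the least number of groups is $\tilde\Theta(D^\ell/\kappa^{\ell-1})$.*
2. *Among $(1,\delta_0,1)$-private protocols with at most $D^c$ groups, the least worst-case number of messages per user is $\tilde\Theta(D/\kappa)$.*

**Remark 2.** Taking $\ell=d$ and $m=d^{15}$ in Theorems 3 and 4 makes the gap superpolynomial. Group-specific randomizers need only $D$ groups, while a common randomizer needs $D^{(1-o(1))\log_2D}$.

## 5 Discussion and future work

Running one protocol in every group, as in [1], can be far from optimal in both communication and sample size. For integer $1/\gamma$, the worst-case growth in the number of groups is from $k$ to $k^{1/\gamma}$, up to logarithmic factors and the privacy loss in Theorem 2. Several questions remain.

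- What is the exponent when $1/\gamma$ is not an integer? Theorem 4 gives no separation for $1/2<\gamma<1$.
- Our lower bounds lose powers of $m$, so they are informative only when groups are small compared with $D$. What is the correct dependence on $m$?
- Can the factor $L$ in the privacy guarantee of Theorem 2 be removed?
- Does Theorem 5 hold for the expected number of messages?

# Appendices

## A Proof of Lemma 1

We use the following published result.

**Theorem 7** ([18]; see [5, Section 3.1]). *Suppose each of $h$ users splits an input in $\mathbb Z_q$ into $s$ uniformly random additive shares, and all shares are shuffled. For some $s=O(\sigma+\log(qh))$, any two input tuples with the same sum give outputs within total variation distance $2^{-\sigma}$.*

*Proof of Lemma 1.* Apply Theorem 7 to each coordinate, with $h=\gamma m$ and $\sigma=\lambda+\log_2N$, and tag each share with its coordinate. The analyzer recovers each group's sum exactly. The messages of $h$ users are within total variation distance $2^{-\lambda}$ of a fixed randomized function of their sum. That function is $(\varepsilon,\delta)$-DP by post-processing, and the approximation adds $(1+e^\varepsilon)2^{-\lambda}$ to $\delta$. □

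## B Proof of Theorem 2

Erasing a sum with a uniform element is the standard additive encoding of OR (see [17]).

*Proof.* Let $\pi=(2k)^{-1/(\gamma m)}$ and $N'=\lceil\log_2(2kK/\zeta)\rceil$. The new randomizer outputs $k$ slots, each in $\mathbb Z_q^{N+N'}$. Independently for each $g\in[k]$, with probability $\pi$ it puts $(\mathcal R_g(x,W),0^{N'})$ in slot $g$. Otherwise it *jams* the slot by putting a uniform element there. A slot is *clear* for a set of users if none of them jams it.

*Privacy.* For $\gamma m$ users, the slots are clear independently with probability $1/(2k)$. So more than $L$ are clear with probability at most $\binom{k}{L+1}(2k)^{-L-1}\le2^{-L}$.

Condition on the jamming pattern, which is independent of the inputs. The sums in jammed slots are uniform and independent of the other slots. If at most $L$ slots are clear, basic composition gives $(L\varepsilon,L\delta)$-DP. Averaging over patterns proves the claim.

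*Accuracy.* In a full group, slot $g$ is the only clear slot with probability
$$\pi^m(1-\pi^m)^{k-1}\ge\tfrac12(2k)^{-1/\gamma}.$$
By the choice of $K$, except with probability $\zeta/2$, every $g$ is the only clear slot of some group. For each $g$, select the first such group.

The selected groups are distinct and depend only on the jamming patterns. Their clear slots, together with $W$, therefore have exactly the distribution of the view in $\mathcal P$. We give them to the analyzer of $\mathcal P$.

To make this selection, the analyzer declares a slot clear when its last $N'$ coordinates are zero. It makes any mistake with probability at most $kKq^{-N'}\le\zeta/2$. □

## C Proof of Theorem 3

### C.1 One label in one group

Set
$$\lambda=2d^2,\qquad \alpha=16\ell(r+\lambda),\qquad B=10\alpha^2,\qquad N=(B+1)(r+1).$$
Since $\ell\le d$, we have $\alpha\le64d^3$ and $B\le p$.

**Lemma 8.** *Let $\varepsilon\in(0,1]$, and let $m\ge200\alpha^4/\varepsilon$ be a multiple of $\ell$. There is an additive $(\varepsilon,7\cdot2^{-\lambda},1/\ell)$-private protocol over $\mathbb F_p^{N^2}$ for one group with inputs $(u,v)\in\mathbb F_p^2$, with the following property. If the inputs are i.i.d., $u$ is uniform, and $v=f(u)$ with $\deg f<r$, then it outputs $f$ with probability at least $4/5$.*

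The encoding of subspaces by random matrices is in the spirit of [17], and the dummies below serve as a privacy blanket [4].

*Proof.* Let $E=\mathbb F_p^{r+1}$ and write $\mathbb F_p^N=E\oplus E^B$. The last $B$ copies of $E$ are indexed by *buckets* $b\in\mathbb Z_B$. Each user independently chooses a role.

- With probability $\rho=\alpha/m$, the user is *active*. Their bucket is $u\bmod B$, viewing $u$ as an integer in $[0,p)$. Their subspace $U_i\subseteq E$ is spanned by $(1,u,\dots,u^{r-1},v)$.
- For each $b\in\mathbb Z_B$ and each $U\in\{\{0\},E\}$, with probability $\rho_0=1/(40Bm)$ the user is a *dummy* of type $(b,U)$. Their bucket is $b$, and $U_i=U$.
- Otherwise the user is *idle*.

An idle user sets $V_i=\{0\}$. Any other user, with bucket $b$, draws a uniform $\xi_i\in\mathbb F_p$ and sets
$$V_i=\{(y+\xi_i z;\ z\text{ in bucket }b,\ 0\text{ in the others}) : y\in U_i,\ z\in E\}.$$
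Each user outputs an $N\times N$ matrix with independent uniform rows from $V_i$. Given the $V_i$, the sum has independent uniform rows from $V=\sum_iV_i$.

*What the sum reveals.* Let $O$ be the set of occupied buckets. Let $U^*=E$ if two users share a bucket, and otherwise let $U^*$ be the sum of the non-idle users' $U_i$. Call $(O,U^*)$ the *summary*. If no bucket is shared, then
$$V=\Big\{\Big(y+\sum_{b\in O}\xi_bz_b;\ (z_b)_b\Big): y\in U^*,\ z_b\in E,\ z_b=0\text{ for }b\notin O\Big\},\tag{1}$$
where the $\xi_b$ are independent and uniform.

If two users share a bucket and have different $\xi_i$, subtracting their vectors shows that $V$ contains $E\oplus0$. Then (1) holds with $U^*=E$, for any choice of the $\xi_b$. A given pair has equal $\xi_i$ with probability $1/p$. So on every input, the sum is within total variation distance $1/p$ of a fixed randomized function of the summary.

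*Accuracy.* Among all $m$ users:

- there is a dummy with probability at most $1/20$;
- two active users share a bucket with probability at most $\binom m2\rho^2\cdot 2/B\le1/10$;
- fewer than $r$ users are active with probability at most $2^{-\lambda}$, by a Chernoff bound;
- the rows of the sum fail to span $V$ with probability at most $1/(p-1)$.

With probability at least $4/5$, none of these events occurs. The analyzer then computes $V\cap(E\oplus0)$, which is $U^*$ by (1). By the Vandermonde determinant, $U^*$ is the hyperplane $\{y:y_r=\sum_{i<r}c_iy_i\}$, where $f(u)=\sum_{i<r}c_iu^i$. This determines $f$.

*Privacy.* Consider $h=m/\ell$ users with arbitrary inputs, and suppose user 1's input changes. Call the roles of the other $h-1$ users *good* if at least $r$ are active, fewer than $\lambda$ are dummies, and at least $h/4$ are idle. Each condition fails with probability at most $2^{-\lambda}$:

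- The expected number of active users is at least $h\rho/2=8(r+\lambda)$, so a Chernoff bound applies.
- There are $\lambda$ or more dummies with probability at most $20^{-\lambda}$.
- If fewer than $h/4$ are idle, then at least $h/2$ are not. This has probability at most $2^h(2\rho)^{h/2}\le2^{-h}\le2^{-\lambda}$.

Condition on the set $I$ of active users other than user 1, with $|I|\ge r$. We claim that an active user 1 affects the summary exactly as one extra dummy would, of a type $\vartheta$ that depends only on $I$ and the inputs.

If two members of $I$ share a bucket, then $U^*=E$ in any case, and either type with user 1's bucket works. Otherwise the members of $I$ have distinct values of $u$, so $U_I=\sum_{i\in I}U_i$ has codimension at most one in $E$. Hence $U_I+U_1$ is either $U_I$ or $E$, and one of the two types with user 1's bucket works.

Given $I$, the summary of the other users is a function of the vector $\mathbf c$ of dummy counts by type. For good roles, the multinomial formula gives
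$$\frac{\Pr[\mathbf c\mid I]}{\Pr[\mathbf c+\mathbf e_\vartheta\mid I]}
=\frac{(\mathbf c_\vartheta+1)\Pr[\text{idle}]}{\#\{\text{idle users}\}\cdot\rho_0}
\le\frac{4\lambda}{h\rho_0}=160\lambda\ell B\le100\alpha^3 .$$
Let $S_x^{\rm act}$ be the law of the summary when user 1 is active with input $x$, and $S^{\rm idle}$ its law when user 1 is idle. The map $\mathbf c\mapsto\mathbf c+\mathbf e_\vartheta$ is injective. Summing over $I$ and $\mathbf c$ therefore gives, for every event $F$,
$$S_x^{\rm act}(F)\le100\alpha^3S^{\rm idle}(F)+3\cdot2^{-\lambda}.$$

Let $S_x$ be the unconditional law of the summary. Only the active role depends on $x$. Also $S_{x'}\ge\frac12S^{\rm idle}$, since a user is idle with probability at least $1/2$. Thus
$$S_x(F)\le S_{x'}(F)+\rho S_x^{\rm act}(F)\le\Big(1+\frac{200\alpha^4}{m}\Big)S_{x'}(F)+3\cdot2^{-\lambda}.$$
So the summary is $(\varepsilon,3\cdot2^{-\lambda})$-DP. Passing to the sum adds $(1+e^\varepsilon)/p\le4\cdot2^{-\lambda}$. □

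### C.2 All labels

*Proof of Theorem 3.* Let $L=d^2+1$. Since $200\alpha^4L=O(d^{14})\le m$, Lemma 8 applies with any $\varepsilon\in[1/L,1]$.

If $\kappa=D$, let group $j$ run Lemma 8 on $(u,v_j)$ with $\varepsilon=1$, and apply Lemma 1. The resulting $\delta$ is at most $11\cdot2^{-\lambda}\le\delta_0$.

For general $\kappa$, split the labels into $\kappa$ batches of size at most $2D/\kappa$. For each batch, take the protocol with one group per label, using Lemma 8 with $\varepsilon=1/L$. Apply Theorem 2 with $\zeta=1/10$, and then Lemma 1.

Each batch uses one randomizer and $O(d(4D/\kappa)^\ell)$ groups. Each exact label is recovered with probability at least $4/5-1/10>2/3$. The privacy parameters are $\varepsilon=1$ and
$$\delta\le(7L+4)2^{-\lambda}+2^{-L}\le\delta_0.$$
The dimension is $(D/\kappa)\operatorname{poly}(d)$, which gives the bound on messages. □

## D Proofs of Theorems 4 and 5

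Both theorems follow from one inequality. Its hypothesis extends the dominated randomizers of [12] to blocks of users.

**Definition 3.** A randomizer $\mathcal R$ is *$(h,\Lambda,\delta)$-dominated* if, for every input distribution $P$, there is a distribution $Q_0$ such that
$$K(F\mid x)\le e^\Lambda Q_0(F)+\delta\qquad\text{for all inputs }x\text{ and events }F.$$
Here $K(\cdot\mid x)$ is the law of the union of $\mathcal R(x)$ with the messages of $h-1$ further users who run $\mathcal R$ on i.i.d. inputs from $P$.

**Proposition 9.** *Let $1\le\ell\le d$, $\ell h\le m$, $\Lambda\ge0$ and $\delta\le1/D$. Suppose a $(1,\delta,1)$-private protocol solves Interpolation with $k$ groups and $\kappa$ randomizers, and every $\mathcal R_g(\cdot,w)$ is $(h,\Lambda,\delta)$-dominated. Then*
$$\frac1k\le(Cm^9)^\ell\left[\kappa^{\ell-1}\Big(\frac{\Lambda+2}{D}\Big)^\ell+\delta+p^{-1/2}\right].$$

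We assume these hypotheses in Sections D.1 to D.5.

### D.1 Notation and hard distributions

For a signed measure $\sigma$ and a distribution $Q$ on finite multisets, put
$$\|\sigma\|_Q^2=\sum_y\frac{\sigma(y)^2}{Q(y)},$$
with $0/0=0$. Let $*$ denote convolution under multiset union. By Cauchy–Schwarz,
$$(\sigma*\sigma')(z)^2\le(Q*Q')(z)\sum_{y\uplus y'=z}\frac{\sigma(y)^2\sigma'(y')^2}{Q(y)Q'(y')}.$$
Dividing by $(Q*Q')(z)$ and summing over $z$ gives
$$\|\sigma*\sigma'\|_{Q*Q'}\le\|\sigma\|_Q\|\sigma'\|_{Q'}.\tag{2}$$

We write $\operatorname{Hel}^2(Q,Q')=\sum_y(\sqrt{Q(y)}-\sqrt{Q'(y)})^2$. The metric $\operatorname{Hel}$ bounds total variation distance, and $\operatorname{Hel}^2$ is subadditive over products.

Let $\theta=(f_1,\dots,f_D,t_1,\dots,t_D)$, with $\deg f_j<r$ and $t_j\in[0,1]$. Under $P_\theta$, the point $u$ is uniform and the labels are independent given $u$. Label $v_j$ equals $f_j(u)$ with probability $t_j$, and is otherwise uniform. We draw all components of $\theta$ independently and uniformly. The use of random biases $t_j$ is borrowed from fingerprinting arguments [10].

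Also draw $j\in[D]$ uniformly, and let $\omega$ consist of $j$ and all of $\theta$ except $t_j$. Given $\omega$, write $P_t$ for the distribution with $t_j=t$. Label $j$ is exact under $P_1$, while $P_0$ does not depend on $f_j$.

Fix one randomizer $\mathcal R$. Let $\mu_t$ be the law of $\mathcal R(X)$ for $X\sim P_t$. Then $\mu_t=\mu_0+t\nu$, where $\nu=\mu_1-\mu_0$. A group's output has law $H(t)=\mu_t^{*m}$, and
$$H^{(s)}(t)=\frac{m!}{(m-s)!}\,\nu^{*s}*\mu_t^{*(m-s)}.\tag{3}$$
Put $G_i=\mu_1^{*i}*\mu_0^{*(m-i)}$ and $\tau=1/(16m^2)$. Define the following functions of $\omega$:
$$\eta(t)=\big\|\nu*\mu_t^{*(h-1)}\big\|_{\mu_t^{*h}},\qquad
Z=\int_\tau^{1-\tau}\eta(t)^2\,dt,\qquad
a=\sum_{s=1}^{\ell-1}\frac{\|H^{(s)}(0)\|_1}{s!}.$$

### D.2 A block is insensitive to a typical label

**Lemma 10.** $\ \mathbb E_\omega Z\le2^{10}m^4(\Lambda+2)/D$.

*Proof.* Fix $\theta$ with all $t_j\in(0,1)$, and let $X\sim P_\theta$. Put $J=\{j:t_j\in[\tau,1-\tau]\}$ and $s_j(x)=\partial_{t_j}\ln P_\theta(x)$. Explicitly,
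$$s_j(x)=\begin{cases}\dfrac{1-1/p}{t_j+(1-t_j)/p}&\text{if }v_j=f_j(u),\\[2mm]-\dfrac1{1-t_j}&\text{otherwise.}\end{cases}$$
So $|s_j|\le1/\tau$ for $j\in J$. Given $u$, the $s_j(X)$ are independent and have mean zero. Hoeffding's lemma gives, for all real $\beta_j$,
$$\ln\mathbb E\exp\Big(\sum_{j\in J}\beta_js_j(X)\Big)\le\sum_{j\in J}\frac{\beta_j^2}{2\tau^2}.$$
Let $P'$ be any input distribution. The variational inequality $\mathrm{KL}(P'\|P_\theta)\ge\mathbb E_{P'}\varphi-\ln\mathbb E_{P_\theta}e^\varphi$, applied to $\varphi=\sum_{j\in J}\beta_js_j$ with $\beta_j=\tau^2\mathbb E_{P'}s_j$, yields
$$\sum_{j\in J}(\mathbb E_{P'}s_j)^2\le2\tau^{-2}\,\mathrm{KL}(P'\|P_\theta).\tag{4}$$

Take $K$ and $Q_0$ from Definition 3 with $P=P_\theta$. Let $\bar K=\mathbb E K(\cdot\mid X)$ and $\sigma_j=\mathbb E[s_j(X)K(\cdot\mid X)]$. In the notation for label $j$, these are $\mu_{t_j}^{*h}$ and $\nu*\mu_{t_j}^{*(h-1)}$. Thus $\eta(t_j)=\|\sigma_j\|_{\bar K}$.

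Split $K=K'+K''$, where $K'(y\mid x)=\min\{K(y\mid x),e^\Lambda Q_0(y)\}$. Each $K''(\cdot\mid x)$ has mass at most $\delta$. Split $\sigma_j=\sigma_j'+\sigma_j''$ accordingly.

Let $Y$ equal $y$ with probability $K'(y\mid X)$, and a new symbol $\bot$ otherwise. Given $X$, its law is pointwise at most $2e^\Lambda$ times the fixed distribution $(Q_0+\mathbf 1_\bot)/2$. Hence $I(X;Y)\le\Lambda+1$. We also have
$$\sigma_j'(y)=\Pr[Y=y]\,\mathbb E[s_j(X)\mid Y=y],\qquad \Pr[Y=y]\le\bar K(y).$$
Applying (4) to the law of $X$ given $Y=y$ and averaging over $y$,
$$\sum_{j\in J}\|\sigma_j'\|_{\bar K}^2\le2\tau^{-2}I(X;Y)\le2\tau^{-2}(\Lambda+1).$$

For $j\in J$ we have $|\sigma_j''(y)|\le\tau^{-1}\mathbb EK''(y\mid X)\le\tau^{-1}\bar K(y)$, so $\|\sigma_j''\|_{\bar K}^2\le\tau^{-2}\delta$. Therefore
$$\frac1D\sum_{j\in J}\|\sigma_j\|_{\bar K}^2\le\tau^{-2}\Big(\frac{4(\Lambda+1)}D+2\delta\Big)\le\frac{2^{10}m^4(\Lambda+2)}D.$$
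The expectation of the left side over $\theta$ is $\mathbb E_\omega Z$. □

### D.3 The low-order derivatives are negligible

**Lemma 11.** $\ \mathbb E_\omega a\le(6m)^\ell(p^{-1/2}+\delta)$.

*Proof.* Fix all of $\omega$ except $f_j$. This fixes $P_0$ and $G_0$. For $1\le i<\ell$, let $K(\cdot\mid\vec x)$ now be the law of the group's output when its first $i$ inputs are $\vec x$ and the rest are drawn from $P_0$. Group privacy, averaged over a comparison input drawn from $P_0^{\otimes i}$, gives
$$K(F\mid\vec x)\le e^iG_0(F)+ie^i\delta.$$
Truncating $K$ pointwise at $e^iG_0$ thus removes mass at most $ie^i\delta$.

For $G_0(y)>0$, let $\varphi_y(\vec x)$ be $\min\{K(y\mid\vec x)/G_0(y),e^i\}$ minus its mean under $P_0^{\otimes i}$. Then $\varphi_y$ does not depend on $f_j$, it satisfies $|\varphi_y|\le e^i$, and
$$\|G_i-G_0\|_1\le2ie^i\delta+\sum_yG_0(y)\,\big|\mathbb E_{P_1^{\otimes i}}\varphi_y\big|.$$

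Since $2i\le r$, the values of a uniform $f_j$ at $2i$ distinct points are independent and uniform. So $\mathbb E_{f_j}P_1^{\otimes2i}$ is within total variation distance $\binom{2i}2/p\le2i^2/p$ of $P_0^{\otimes2i}$. The function $\varphi_y(\vec x)\varphi_y(\vec x')$ has mean zero under the latter distribution. Consequently
$$\mathbb E_{f_j}\big(\mathbb E_{P_1^{\otimes i}}\varphi_y\big)^2\le\frac{4i^2e^{2i}}p,
\qquad\text{and so}\qquad
\mathbb E_{f_j}\|G_i-G_0\|_1\le2ie^i(p^{-1/2}+\delta).$$

By (3), for $s\ge1$,
$$\frac{H^{(s)}(0)}{s!}=\binom ms\sum_{i=1}^s(-1)^{s-i}\binom si(G_i-G_0).$$
The lemma follows because
$$\sum_{s=1}^{\ell-1}\frac{m^s}{s!}\,2^s\cdot2se^s\le2e(2em)^{\ell-1}\le(6m)^\ell.\qquad\square$$

### D.4 From blocks to groups

**Lemma 12.** *For every $\omega$,*
$$\operatorname{Hel}^2(H(0),H(1))\le16a+256(m+1)(8m^4Z)^\ell.$$

*Proof.* Since $\ell h\le m$, we can place one copy of $\nu$ in each of $\ell$ blocks:
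$$\nu^{*\ell}*\mu_t^{*(m-\ell)}=\big(\nu*\mu_t^{*(h-1)}\big)^{*\ell}*\mu_t^{*(m-\ell h)}.$$
By (2) and (3), $\|H^{(\ell)}(t)\|_{H(t)}\le m^\ell\eta(t)^\ell$ for $t\in(0,1)$.

We next pass to a norm that does not depend on $t$. Since $H(t)=\sum_i\binom mit^i(1-t)^{m-i}G_i$, the distribution
$$Q=\int_0^1H(t)\,dt=\frac1{m+1}\sum_{i=0}^mG_i$$
satisfies $H(t)\le(m+1)Q$. Hence
$$\|H^{(\ell)}(t)\|_Q\le\sqrt{m+1}\;m^\ell\eta(t)^\ell.\tag{5}$$

The map $H^{(\ell)}$ is a polynomial of degree at most $m$ with values in the span of the $G_i$, on which $\|\cdot\|_Q$ is a finite norm. Let $M=\max_{t\in[0,1]}\|H^{(\ell)}(t)\|_Q$. Markov's polynomial inequality [8] states that a real polynomial $\psi$ of degree at most $m$ satisfies $\max_{[0,1]}|\psi'|\le2m^2\max_{[0,1]}|\psi|$. Applying it to each linear functional of norm one shows that $H^{(\ell)}$ is $2m^2M$-Lipschitz.

So $\|H^{(\ell)}(t)\|_Q\ge M/2$ on a subinterval of $[0,1]$ of length $1/(4m^2)=4\tau$. At least $2\tau$ of this length lies in $[\tau,1-\tau]$, and that part contains a point with $\eta(t)^2\le Z/(2\tau)=8m^2Z$. Using (5) at this point,
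$$M^2\le4(m+1)(8m^4Z)^\ell.\tag{6}$$

Taylor's formula with integral remainder gives $H(t)=H(0)+\Phi(t)+\Psi(t)$, with $\|\Phi(t)\|_1\le a$ and $\|\Psi(t)\|_Q\le M$. Subtracting the average over $t$, we obtain for each $t\in[0,1]$ a decomposition
$$H(t)-Q=\phi+\psi,\qquad\|\phi\|_1\le2a,\qquad\|\psi\|_Q\le2M.$$
At each point $y$ of the support of $Q$,
$$\big(\sqrt{H(t)(y)}-\sqrt{Q(y)}\big)^2\le\min\Big\{|\phi(y)+\psi(y)|,\ \frac{(\phi(y)+\psi(y))^2}{Q(y)}\Big\}\le2|\phi(y)|+\frac{4\psi(y)^2}{Q(y)}.$$
The last step uses the first term of the minimum when $|\phi(y)|\ge|\psi(y)|$, and the second otherwise.

Thus $\operatorname{Hel}^2(H(t),Q)\le4a+16M^2$. The triangle inequality gives $\operatorname{Hel}^2(H(0),H(1))\le16a+64M^2$, and (6) finishes the proof. □

### D.5 Proof of Proposition 9

*Proof.* With inputs from $P_1$, the protocol has $\hat f_j=f_j$ with probability at least $2/3$, on average over $\omega$. Fix a value of the public string for which this remains true. With inputs from $P_0$, the analyzer's view is independent of $f_j$, so the same event has average probability at most $p^{-r}\le1/9$.

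Let $Z_g$ and $a_g$ be the quantities above for the randomizer of group $g$. Write $\bar Z=2^{10}m^4(\Lambda+2)/D$ and $\bar a=(6m)^\ell(p^{-1/2}+\delta)$. As functions of $\omega$, at most $\kappa$ of the $Z_g$ are distinct. By Lemmas 10 and 11 and Markov's inequality, each of the conditions
$$\max_gZ_g\le15\kappa\bar Z,\qquad\sum_gZ_g\le15k\bar Z,\qquad\sum_ga_g\le15k\bar a$$
fails with probability at most $1/15$. The first uses a union bound over the $\kappa$ randomizers.

When all three hold, $\sum_gZ_g^\ell\le k\kappa^{\ell-1}(15\bar Z)^\ell$. Given $\omega$, the groups are independent. By Lemma 12, the analyzer's views under $P_0$ and $P_1$ are then within total variation distance $\sqrt{k\Delta}$, where
$$\Delta=240\,\bar a+256(m+1)\,\kappa^{\ell-1}(120m^4\bar Z)^\ell.$$
Averaging over $\omega$ gives $\frac23\le\frac19+\frac15+\sqrt{k\Delta}$. Hence $1/k\le9\Delta$, which is the stated bound. □

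### D.6 The two lower bounds

*Proof of Theorem 4.* Take $h=m/\ell$ and $\Lambda=1$. The messages of $h$ users are $(1,\delta)$-DP, so Definition 3 holds with $Q_0=K(\cdot\mid x_0)$ for any fixed input $x_0$. The protocol is also $(1,\delta,1)$-private, by Remark 1. Both $\delta$ and $p^{-1/2}$ are at most $D^{-\ell}$. Proposition 9 gives $1/k\le(Cm^9)^\ell\kappa^{\ell-1}D^{-\ell}$, after enlarging $C$. □

*Proof of Theorem 5.* Clearly $T\ge1$. Each randomizer $\mathcal R$ is $(1,\Lambda,\delta_0)$-dominated with $\Lambda=1+T\ln(em)$. This is [12, Lemma 1.8], and we include the short argument.

Run the group on $m$ copies of a fixed input $x_0$. Let $Q_0$ be the law of a uniformly chosen subset of at most $T$ of the resulting messages. There are at most $\sum_{i\le T}\binom{mT}i\le(em)^T$ such subsets. For an event $F$, let $F^+$ be the event that the group's output has a sub-multiset in $F$. Then
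$$\Pr[\mathcal R(x)\in F]\le\Pr_{(x,x_0,\dots,x_0)}[F^+]\le e\Pr_{(x_0,\dots,x_0)}[F^+]+\delta_0\le e(em)^TQ_0(F)+\delta_0.$$

Now apply Proposition 9 with $h=1$ and $\ell=d$. We have $\Lambda+2\le4Tm$ and $\delta_0+p^{-1/2}\le2D^{-d}$. So
$$\frac1k\le\Big(\frac{C\kappa\,m^{10}\,T}{D}\Big)^d.$$
Taking $d$-th roots proves the theorem. □
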